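# A SHORT PROOF OF CONTINUOUS DIFFERENTIABILITY FOR A CLASS OF NONSMOOTH ELLIPTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional variational inequalities of the second kind with a strongly monotone $C^1$-operator and terms $\alpha_k\|G_kv\|+\beta_k\|G_kv\|^{1+\gamma}$, where $\alpha_k\ge0$, $\beta_k>0$, and $0<\gamma<1$. Christof showed that the solution is a continuously Fréchet differentiable function of the right-hand side and of the weights $\alpha_k,\beta_k$. We give a short elementary proof of this theorem, including the formula for the derivative and the boundary case $\alpha_k=0$. The inequality is tested with the midpoint of two solutions, and then along a subspace on which the singular terms are constant. These two tests yield strict differentiability directly, so that existence and continuity of the derivative follow from the same estimate.

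**Key words.** elliptic variational inequality of the second kind, sensitivity analysis, strict differentiability, bilevel optimization, Casson fluid

**AMS subject classifications.** 49J40, 49J52, 90C31, 90C33

## 1. Introduction and problem statement.

This note is concerned with the dependence on $w=(u,\alpha,\beta)$ of the solution of

$$
\text{(V)}\qquad y\in\mathbb R^n,\qquad \langle A(y),v-y\rangle+j(v,w)-j(y,w)\ge0\quad\forall v\in\mathbb R^n,
$$

where

$$
j(v,w):=\sum_{k=1}^m\omega_k\Big(\alpha_k\|G_kv\|+\beta_k\|G_kv\|^{1+\gamma}\Big)-\langle Bu,v\rangle. \tag{1.1}
$$

We work throughout in the setting of [3].

**ASSUMPTION 1.1** (data and notation).

1. *The numbers $l,m,n\in\mathbb N$, $\gamma\in(0,1)$, $\omega_k>0$ and the matrices $B\in\mathbb R^{n\times n}$, $G_k\in\mathbb R^{l\times n}$, $k=1,\dots,m$, are fixed. Norms and scalar products are Euclidean.*
2. *The map $A:\mathbb R^n\to\mathbb R^n$ is of class $C^1$, and for some $c>0$,*
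$$\langle A(v_1)-A(v_2),v_1-v_2\rangle\ge c\|v_1-v_2\|^2\quad\forall v_1,v_2\in\mathbb R^n.$$
3. *We write $X:=\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ and $D:=\mathbb R^n\times[0,\infty)^m\times(0,\infty)^m$, and we abbreviate $f:=\|\cdot\|$ and $g:=\|\cdot\|^{1+\gamma}$ on $\mathbb R^l$.*

Formula (1.1) makes sense for all $w\in X$ and is *linear* in $w$. For $w\in D$, each of its summands is convex in $v$.

Inequalities of the type (V) form the lower level in the optimal control of discretized Casson fluids and in parameter learning for image denoising; see [3, section 2]. Christof [3, Theorem 3.3] discovered that the solution map $S:w\mapsto y$ is continuously differentiable on $D$, although $j$ is nonsmooth. A $C^1$ upper-level objective therefore has a $C^1$ reduced form and can be treated by gradient methods.

The proof in [3] is the only earlier proof of the full statement known to us. It starts from a Lipschitz estimate and obtains Gâteaux derivatives by passing to the limit in second-order difference quotients, in the spirit of [1, 2]. It then upgrades them to Fréchet derivatives. Finally, it proves their continuity by a further a priori estimate and a further subsequence argument, which are needed because the derivative is described on a subspace that jumps with $y$.

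Our purpose is to replace these stages with one computation. We fix a reference point and compare the solutions at *two* nearby parameters, using only the subspace $W$ that belongs to the reference point. The component of their difference orthogonal to $W$ turns out to be negligible, and the remaining component is governed by a smooth equation.

Several of the ingredients are known. The subspace $W$, and the insight that the unbounded curvature of $g$ at the origin causes the effect, are due to [3]. Restricting a nonsmooth problem to a set on which it is smooth is the principle of the $\mathcal U$-Lagrangian [9] and of partial smoothness [10]. There, smooth dependence is obtained under nondegeneracy conditions, or away from a transition set [13], and the solutions stay in the active manifold. Here they may leave it; see Remark 3.2. The link between strict and continuous differentiability is classical [4, 11], and it has been exploited for proximal mappings and generalized equations in [6, 8, 12]. We need none of these theories. Beyond calculus and linear algebra, we use only the standard existence theorem for monotone variational inequalities.

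In section 2, we recall why (V) is solvable and prove the two-point estimate on which everything rests. Section 3 contains the theorem, its proof, and some comments.

## 2. Solvability and stability of the problem (V).

We first make sure that the solution map is defined.

**PROPOSITION 2.1** (solvability). *For each $w=(u,\alpha,\beta)\in D$, problem* (V) *has exactly one solution $y=:S(w)$, and $c\|y\|\le\|Bu-A(0)\|$.*

*Proof.* If $A:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone and $\phi:\mathbb R^n\to\mathbb R$ is convex, then there is a $y$ with $\langle A(y),v-y\rangle+\phi(v)-\phi(y)\ge0$ for all $v$; see [5, Chapter II, Theorem 3.1]. We apply this with $\phi=j(\cdot,w)$. Testing two solutions with each other and adding shows that they coincide. The choice $v=0$ gives $\langle A(y)-Bu,y\rangle\le0$, and hence $c\|y\|^2\le\langle Bu-A(0),y\rangle$. ∎

The next inequality is a midpoint version of an estimate familiar from the $p$-Laplacian; cf. [7].

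**LEMMA 2.2** (curvature of $g$). *If $r>0$ and $a,b\in\mathbb R^l$ satisfy $\|a\|,\|b\|\le r$, then*

$$
g(a)+g(b)-2g\Big(\frac{a+b}2\Big)\ge\frac{\gamma(1+\gamma)}{4}\,r^{\gamma-1}\|a-b\|^2 .
$$

*Proof.* Put $\mu:=\gamma(1+\gamma)r^{\gamma-1}$ and $\varphi(s):=s^{1+\gamma}-\mu s^2/2$. Since $\varphi'(0)=0$ and $\varphi''\ge0$ on $(0,r]$, the function $\varphi$ is convex and nondecreasing on $[0,r]$. Thus $\varphi(\|\cdot\|)=g-\frac\mu2\|\cdot\|^2$ is convex on the closed ball of radius $r$. The claim is the midpoint convexity of this function, combined with $\|a\|^2+\|b\|^2-2\|\frac{a+b}2\|^2=\frac12\|a-b\|^2$. ∎

Lipschitz continuity of $S$ is usually proved by testing each of two solutions with the other. Testing with their midpoint takes no more work and also retains the curvature of $j$.

**PROPOSITION 2.3** (two-point estimate). *For each compact set $K\subset D$, there is a $C>0$ such that, for all $w,\tilde w\in K$, the solutions $y:=S(w)$ and $\tilde y:=S(\tilde w)$ satisfy*

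$$
\|\tilde y-y\|\le C\|\tilde w-w\| \tag{2.1}
$$

*and, for $k=1,\dots,m$,*

$$
\|G_k(\tilde y-y)\|\le C\max\big(\|G_ky\|,\|G_k\tilde y\|\big)^{(1-\gamma)/2}\,\|\tilde w-w\|. \tag{2.2}
$$

*Proof.* Set $d:=\tilde y-y$, $h:=\tilde w-w$, and $\hat y:=(y+\tilde y)/2$. Choose $v=\hat y$ in the inequalities (V) for $y$ and for $\tilde y$, and add them. As $j(\cdot,\tilde w)=j(\cdot,w)+j(\cdot,h)$, the result is

$$
\tfrac12\langle A(\tilde y)-A(y),d\rangle+\big[j(y,w)+j(\tilde y,w)-2j(\hat y,w)\big]\le j(\hat y,h)-j(\tilde y,h).
$$

By Proposition 2.1, $S(K)$ lies in a ball. The function $j(v,h)$ is linear in $h$, with coefficients that are Lipschitz in $v$ on this ball. Hence the right-hand side is at most $C_0\|h\|\|d\|$, with $C_0$ independent of $w,\tilde w\in K$. By convexity, every term of $j(\cdot,w)$ contributes a nonnegative amount to the square bracket. Keeping only one of them, we get, for each $k$,

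$$
\frac c2\|d\|^2+\omega_k\beta_k\big[g(G_ky)+g(G_k\tilde y)-2g(G_k\hat y)\big]\le C_0\|h\|\|d\|. \tag{2.3}
$$

Both terms on the left are nonnegative, so the first gives (2.1). The second is then bounded by $2C_0^2\|h\|^2/c$. Since $\beta_k$ is bounded away from zero on $K$, Lemma 2.2 with $r:=\max(\|G_ky\|,\|G_k\tilde y\|)$ yields (2.2) if $r>0$. If $r=0$, both sides of (2.2) vanish. ∎

Every point of $D$ has a compact neighborhood relative to $D$. In particular, $S$ is continuous.

## 3. Sensitivity analysis of the problem (V).

For $y\in\mathbb R^n$, let

$$
W(y):=\{z\in\mathbb R^n\mid G_kz=0\text{ for all }k\text{ with }G_ky=0\}.
$$

The following is [3, Theorem 3.3].

**THEOREM 3.1** (continuous differentiability of $S$). *Let Assumption* 1.1 *hold. There is a continuous map $S':D\to L(X,\mathbb R^n)$ such that, for every $w\in D$,*

$$
\lim_{h\to0,\ w+h\in D}\frac{\|S(w+h)-S(w)-S'(w)h\|}{\|h\|}=0. \tag{3.1}
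$$

*For $w=(u,\alpha,\beta)\in D$, $y=S(w)$, and $h=(h_1,h_2,h_3)\in X$, the vector $S'(w)h$ is the unique $\delta\in W(y)$ with*

$$
\begin{aligned}
&\langle A'(y)\delta,z\rangle+\sum_{k:\,G_ky\ne0}\omega_k\big(\alpha_kf''(G_ky)+\beta_kg''(G_ky)\big)(G_k\delta,G_kz)\\
&\qquad=\langle Bh_1,z\rangle-\sum_{k:\,G_ky\ne0}\omega_k\big(h_{2,k}f'(G_ky)+h_{3,k}g'(G_ky)\big)(G_kz)\qquad\forall z\in W(y).
\end{aligned}\tag{3.2}
$$

*Proof.* Fix $\bar w\in D$, and put $\bar y:=S(\bar w)$, $I:=\{k\mid G_k\bar y=0\}$, and $W:=W(\bar y)$. Let $P$ and $Q$ be the orthogonal projections onto $W$ and $W^\perp$.

*Step* 1 *(a smooth equation).* Let $j_0$ be the function (1.1) with the summands $k\in I$ deleted. It is smooth on $O\times X$, where $O:=\{v\mid G_kv\ne0\ \forall k\notin I\}$ is an open neighborhood of $\bar y$. Therefore

$$
\Phi(v,w):=P\big(A(v)+\nabla_vj_0(v,w)\big)+Qv
$$

defines a $C^1$-map $O\times X\to\mathbb R^n$. If $w\in D$ is close to $\bar w$, then $y:=S(w)$ belongs to $O$. Test (V) with $v=y+tz$, where $z\in W$ and $t\in\mathbb R$. The summands $k\in I$ cancel because $G_kz=0$, and we are left with

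$$
t\langle A(y),z\rangle+j_0(y+tz,w)-j_0(y,w)\ge0\qquad\forall t\in\mathbb R.
$$

The left-hand side vanishes at $t=0$, so its derivative vanishes there too. Thus $A(y)+\nabla_vj_0(y,w)$ is orthogonal to $W$, that is,

$$
\Phi(S(w),w)=QS(w)\qquad\text{for all }w\in D\text{ near }\bar w. \tag{3.3}
$$

*Step* 2 *(its linearization).* Let $M$ and $N$ be the partial derivatives of $\Phi$ at $(\bar y,\bar w)$ with respect to $v$ and $w$, and put $H:=A'(\bar y)+\nabla_v^2j_0(\bar y,\bar w)$. Since $j_0$ is linear in $w$,

$$
M\delta+Nh=P\big(H\delta+\nabla_vj_0(\bar y,h)\big)+Q\delta .
$$

The two terms on the right are orthogonal. Hence $M\delta+Nh=0$ holds if and only if

$$
\delta\in W,\qquad\langle H\delta+\nabla_vj_0(\bar y,h),z\rangle=0\quad\forall z\in W,
$$

and this is (3.2) at $\bar w$. The strong monotonicity of $A$ and the convexity of $j_0(\cdot,\bar w)$ give $\langle H\delta,\delta\rangle\ge c\|\delta\|^2$. Taking $h=0$ and $z=\delta$, we see that the square matrix $M$ is injective. So (3.2) at $\bar w$ has the unique solution $\delta=-M^{-1}Nh$, and we define $S'(\bar w):=-M^{-1}N$.

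*Step* 3 *(strict differentiability).* Let $w,\tilde w\in D$ both tend to $\bar w$, and write $y:=S(w)$, $\tilde y:=S(\tilde w)$, $d:=\tilde y-y$, and $h:=\tilde w-w$. By (2.1), we have $y,\tilde y\to\bar y$ and $d=O(\|h\|)$. For $k\in I$, both $G_ky$ and $G_k\tilde y$ tend to zero, so (2.2) gives $G_kQd=G_kd=o(\|h\|)$. As $\sum_{k\in I}\|G_k\cdot\|$ is a norm on $W^\perp$, it follows that $Qd=o(\|h\|)$. The mean value inequality for the $C^1$-map $\Phi$ and (3.3) now yield

$$
Md+Nh=\Phi(\tilde y,\tilde w)-\Phi(y,w)+o(\|d\|+\|h\|)=Qd+o(\|h\|)=o(\|h\|).
$$

Multiplying by $M^{-1}$, we find that each $\varepsilon>0$ admits an open ball $U$ around $\bar w$ with

$$
\|S(\tilde w)-S(w)-S'(\bar w)(\tilde w-w)\|\le\varepsilon\|\tilde w-w\|\qquad\forall w,\tilde w\in U\cap D. \tag{3.4}
$$

*Step* 4 *(conclusion).* The case $w=\bar w$ of (3.4) is (3.1) at $\bar w$. As $\bar w$ was arbitrary, (3.1) holds on all of $D$. Now let $w\in U\cap D$, and let $e$ be a standard basis vector of $X$. Then $\tilde w:=w+te$ lies in $U\cap D$ for small $t>0$, even if some $\alpha_k$ vanish. Dividing (3.4) by $t$ and letting $t\searrow0$ gives $\|S'(w)e-S'(\bar w)e\|\le\varepsilon$. Hence $S'$ is continuous at $\bar w$. ∎

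We close with three comments on the argument.

*Remark* 3.2.

1. The right-hand side of (3.3) need not vanish near $\bar w$. Take $l=m=n=1$, $A(v)=v$, $B=G_1=\omega_1=1$, $\gamma=1/2$, $\alpha=1$, and $\beta=4/3$. Then
$$
S(u,\alpha,\beta)=\operatorname{sgn}(u)\max\big(0,\sqrt{|u|}-1\big)^2 .
$$
At $\bar u=1$, we have $W=\{0\}$, but the solution is positive for all $u>1$. So the theorem does not follow by applying the implicit function theorem to the problem restricted to $W$. Estimate (2.2) fills this gap: it shows that $QS$ has strict derivative zero at $\bar w$.

2. In [3], the curvature of $g$ is used twice, once for difference quotients at a fixed base point and once for derivatives at varying base points; see (3.8) and (3.12) there. Inequality (2.3) does the work of both, because it treats two arbitrary parameters. This is why no subsequences, no limiting variational inequality, no separate passage from Gâteaux to Fréchet derivatives, and no comparison of different spaces $W(y)$ are required.

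3. The conditions $\beta_k>0$ and $\gamma\in(0,1)$ are essential only for (2.2), and Step 3 uses this estimate only for $k\in I$. No relation among the matrices $G_k$ is needed, since the proof never introduces multipliers.

## REFERENCES

[1] S. Adly and L. Bourdin, *Sensitivity analysis of variational inequalities via twice epi-differentiability and proto-differentiability of the proximity operator*, SIAM J. Optim., 28 (2018), pp. 1699–1725.

[2] C. Christof, *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*, Ph.D. thesis, Technische Universität Dortmund, 2018.

[3] C. Christof, *Gradient-based solution algorithms for a class of bilevel optimization and optimal control problems with a nonsmooth lower level*, SIAM J. Optim., 30 (2020), pp. 290–318.

[4] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

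[5] I. Ekeland and R. Témam, *Convex Analysis and Variational Problems*, Classics Appl. Math. 28, SIAM, Philadelphia, 1999.

[6] H. Gfrerer, *On Strict Proto-Differentiability of Set-Valued Mappings*, preprint, arXiv:2411.01346, 2024.

[7] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

[8] N. T. V. Hang and E. Sarabi, *Smoothness of Subgradient Mappings and Its Applications in Parametric Optimization*, preprint, arXiv:2311.06026, 2023.

[9] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[10] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[11] A. Nijenhuis, *Strong derivatives and inverse mappings*, Amer. Math. Monthly, 81 (1974), pp. 969–980.

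[12] R. A. Poliquin and R. T. Rockafellar, *Generalized Hessian properties of regularized nonsmooth functions*, SIAM J. Optim., 6 (1996), pp. 1121–1137.

[13] S. Vaiter, C. Deledalle, J. Fadili, G. Peyré, and C. Dossal, *The Degrees of Freedom of Partly Smooth Regularizers*, preprint, arXiv:1404.5557, 2014.
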